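# The minimum-entropy set cover problem beyond the greedy bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely the entropy of a set cover can be minimized in polynomial time.

Halperin and Karp proved that the greedy algorithm has an additive error of at most 3 bits. Cardinal, Fiorini and Joret reduced this to one nat ($\log_2e$ bits), and showed that no smaller constant holds for all instances unless P = NP. If an element lies in $d$ sets on average, the best known error is $\min\{1,\ln d\}$ nats.

We improve this bound for every $d>1$. A linear programming algorithm has error $1-1/d$, and a semidefinite programming algorithm has error $1-2/d+O(d^{-7/6})$. We also show that an error below $1-2/d-O(d^{-2})$ is Unique Games-hard to achieve, so the coefficient 2 is optimal.

As applications, we obtain better guarantees for haplotype resolution, and we reduce the error for minimum entropy graph orientation from 1 bit to 0.722 bits.

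## 1. Introduction

Entropy gives a natural way to choose among competing explanations of ambiguous data. Suppose that each object in a sample has a hidden type, and that a measurement narrows this type down to a list of candidates. Halperin and Karp [9] showed that, in a simple model of the noise, the most likely choice of candidates is the one whose empirical distribution has the least entropy.

Regarding each type as the set of objects that list it, one arrives at the minimum-entropy set cover problem. Every element of a universe must be assigned to a set containing it, and the entropy of the resulting partition is to be minimized. The number of sets containing an element is its *frequency*, and it measures how ambiguous the observation was. We write $d$ for the average frequency.

The main theorem of [9] states that the greedy algorithm comes within 3 bits of the optimum. Cardinal, Fiorini and Joret [4] improved this to one nat, about 1.443 bits, and proved that any smaller constant is NP-hard to guarantee on unrestricted instances. Further progress must therefore depend on the instance. For frequency two, the same authors [5] achieved an error of $\ln2$ nats. Bonchiş and Istrate [2] extended this to $\ln d$, which improves on one nat only when $d<e$. The greedy algorithm itself does not benefit from low frequency, since its error can approach one nat already at frequency two [5].

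In this paper we give an algorithm with error $1-1/d$ (Theorem 2). This is smaller than $\min\{1,\ln d\}$ for every $d>1$, and for integer $d$ it equals the integrality gap of the linear program that we round. We then pass this gap by semidefinite programming, and reach an error of $1-2/d+O(d^{-7/6})$ (Theorem 3). Together with a hardness result (Theorem 1), this shows that under the Unique Games Conjecture the best error attainable in polynomial time is
$$1-\frac{2+o(1)}{d}\quad\text{nats},\qquad d\to\infty .$$
Theorem 3 is an asymptotic result, and with our constants it overtakes Theorem 2 only for very large $d$. The exact threshold for a fixed $d$ remains open.

Several of our tools come from earlier work. The linear program is a compact form of the one used in [6] to analyze the greedy algorithm. Rounding by exponential clocks is well known in approximation algorithms [3] and in information theory [14]. The closest precedent for Section 4.1 is the analysis of channel simulation by Li [13, Proposition 2 and Theorem 8]. It uses the same mixtures of exponentials and the same coupling of a uniform and an exponential variable, and it loses one nat. We extract two additional terms from this kind of calculation. One gives the gain of $1/d$, and the other describes the solutions on which the rounding gains little more. Using Gaussian projections to bias an independent rounding goes back to [8,7]. The hardness proof follows the long code method of [11], with pairwise independence as in [1].

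## 2. Covers of bounded average frequency

All logarithms are natural and entropies are in nats, unless bits are mentioned. We put $0\ln0=0$ and $z_+=\max\{z,0\}$.

Let $S_1,\dots,S_n$ be sets with union $U$, and let $N=|U|$. A *cover* is a map $f:U\to\{1,\dots,n\}$ with $u\in S_{f(u)}$ for all $u$. The *load* of $S_i$ is $z_i=|f^{-1}(i)|$. As in [9], the concentration and the entropy of $f$ are
$$CON(f)=\sum_i z_i\ln z_i,\qquad ENT(f)=\ln N-\frac{CON(f)}N .$$
The least entropy of a cover is denoted by $OPT$. The frequency of $u$ is $d(u)=|\{i:u\in S_i\}|$.

**Definition 1.** The problem MIN-ENT($d$).

*Input:* A set system with $\frac1N\sum_u d(u)\le d$.

*Output:* A cover $f$.

*Goal:* Minimize $ENT(f)$.

The *error* of a randomized algorithm is $\mathbb E\,ENT(f)-OPT$. Our running times are polynomial in the input size, with an exponent independent of $d$. We follow the usual convention of ignoring numerical precision in solving convex programs, sampling real variables and evaluating one-dimensional integrals.

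## 3. Covers from random scores

Both algorithms produce a cover in the same way. Each set is represented by zero or more *pieces*, and each piece $j$ receives a random *score* $q_j>0$. A piece is *available* to $u$ if its set contains $u$, and every element will have an available piece. The *induced cover* sends each element to the set of its highest-scoring available piece.

**Lemma 1.** *The induced cover satisfies*
$$CON(f)\ \ge\ \sum_u\ \max_{j\text{ available to }u}\ln q_j\ +\ N-\sum_jq_j. \tag{1}$$
*In particular, if $\mathbb E\sum_jq_j=N$, then $\mathbb E\,CON(f)\ge\sum_u\mathbb E\ln q_{J(u)}$ for any random choice of available pieces $J(u)$.*

**Proof.** Let $z_j$ be the number of elements that choose piece $j$. Merging the pieces of a set cannot decrease the concentration, so $CON(f)\ge\sum_jz_j\ln z_j$. Now apply $z\ln z\ge z\ln q+z-q$ to each term. □

The choice $J(u)$ is needed only in the analysis, and we may design it separately for each element. We shall use a race between *clocks*, that is, exponential random variables of mean one.

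**Lemma 2.** *Let $(\tau_j)$ be independent clocks, and let $(p_j)$ be positive numbers with sum one. Put $T=\min_j\tau_j/p_j$, and let $J$ attain the minimum. Then $T$ is a clock, $\Pr[J=j]=p_j$, and $J$ and $T$ are independent.*

**Proof.** We have $\Pr[J=j,\,T>t]=\int_t^\infty p_je^{-p_jr}e^{-(1-p_j)r}\,dr=p_je^{-t}$. □

## 4. The complexity of MIN-ENT($d$)

We start with the lower bound, which sets the target for the algorithms.

A unique game consists of a biregular bipartite graph with sides $V$ and $W$, a label set $[L]$, and a permutation $\pi_{vw}$ of $[L]$ for each edge. A labeling $\Lambda$ satisfies the edge $vw$ if $\pi_{vw}(\Lambda(w))=\Lambda(v)$. The Unique Games Conjecture, in its standard biregular form [10,12], asserts the following. For each $\gamma>0$ there is an $L$ for which it is NP-hard to distinguish games where a $1-\gamma$ fraction of the edges can be satisfied from games where at most a $\gamma$ fraction can. A proof has recently been announced [16]. We keep the conjecture as an explicit hypothesis, and our algorithms do not depend on it.

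**Theorem 1.** *Assume the Unique Games Conjecture. For every integer $d\ge3$ and every $\varepsilon>0$, it is NP-hard to approximate MIN-ENT($d$) within an additive error of*
$$1-\frac1d-\ln\frac d{d-1}-\varepsilon\ \ \ge\ \ 1-\frac2d-\frac1{d(d-1)}-\varepsilon .$$
*This holds even if every element has frequency at most $d$.*

The proof uses low-degree influences. Let $\Omega$ be a finite set with the uniform measure, and let $F:\Omega^L\to[0,1]$ have Efron–Stein decomposition $\sum_IF_I$. Put $\mathrm{Inf}^{\le D}_c(F)=\sum_{I\ni c,\,|I|\le D}\mathbb EF_I^2$. This quantity is convex in $F$ and at most one, and its sum over $c$ is at most $D$. We need the following case of a theorem of Mossel [15], stated in [1, Theorem 2.5].

**Lemma 3.** *Let $\mu$ be a pairwise independent distribution on $\Omega^d$ with uniform marginals and full support. For every $\xi>0$ there are $D,\kappa>0$, independent of $L$, with the following property. Let $x^1,\dots,x^d\in\Omega^L$ be such that the $L$ tuples $(x^1_c,\dots,x^d_c)$ are independent samples from $\mu$. If $F:\Omega^L\to[0,1]$ has $\mathrm{Inf}_c^{\le D}(F)<\kappa$ for all $c$, then $|\mathbb E\prod_aF(x^a)-(\mathbb EF)^d|\le\xi$.*

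The next lemma converts a bound on coverage into a bound on entropy.

**Lemma 4.** *Let $0<\xi\le1$. Suppose that each of the $n$ sets has at most $dN/n$ elements, and that for every $r$, any $r$ sets cover at most a $1-(1-r/n)^d+\xi$ fraction of $U$. Then*
$$OPT\ \ge\ \ln\frac nd+1-\frac1d-\xi\Big(1+\ln\frac d\xi\Big).$$

**Proof.** Sort the loads of a cover $f$ so that $z_1\ge\dots\ge z_n$. On $(0,1]$ consider the non-increasing probability densities
$$\phi(x)=\frac nN\,z_{\lceil nx\rceil},\qquad \phi_*(x)=d(1-x)^{d-1},$$
with distribution functions $\Phi$ and $\Phi_*$. Both densities are at most $d$. Moreover, $ENT(f)=\ln n-\int\phi\ln\phi$ and $\int\phi_*\ln\phi_*=\ln d-1+1/d$.

By assumption $\Phi\le\Phi_*+\xi$ at the multiples of $1/n$. Between these points $\Phi$ is linear and $\Phi_*$ is concave, so the inequality holds everywhere. For $c\ge0$ we have $\int\min\{\phi,c\}=1-\max_x(\Phi(x)-cx)$, and likewise for $\phi_*$. Therefore
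$$\int\min\{\phi_*,c\}-\int\min\{\phi,c\}\le\min\{\xi,c\}.$$
The identity $z\ln z=z(1+\ln d)-\int_0^d\min\{z,c\}\,dc/c$, valid for $0\le z\le d$, now gives
$$\int\phi\ln\phi-\int\phi_*\ln\phi_*\le\int_0^d\frac{\min\{\xi,c\}}c\,dc=\xi\Big(1+\ln\frac d\xi\Big).\qquad\square$$

**Proof of Theorem 1.** Let $q=d-1$ and $\Omega=\{0,\dots,q-1\}$. We use a standard pairwise independent distribution on $\Omega^d$. With probability $1/q^2$ all coordinates are zero. Otherwise one uniformly chosen coordinate is zero, and the others are independent uniform nonzero symbols. A given coordinate is zero with probability $q^{-2}+(1-q^{-2})/(q+1)=1/q$, and two given coordinates are both zero with probability $1/q^2$. The coordinates are therefore uniform and pairwise independent.

Fix a small rational $\xi>0$. Let $\mu$ be the mixture of this distribution, with weight $1-\xi$, and the uniform distribution, with weight $\xi$. Take $D,\kappa$ from Lemma 3, and let $\gamma=\min\{\xi/d,\ \xi\kappa^2/(4D)\}$.

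Given a unique game, create a set for every pair $(w,x)\in W\times\Omega^L$, so that $n=|W|q^L$. The elements are the outcomes of the following experiment, repeated in proportion to their probabilities. Choose a uniform $v\in V$, independent uniform neighbors $w_1,\dots,w_d$ of $v$, and strings $x^1,\dots,x^d$ as in Lemma 3. This element belongs to the sets $(w_a,\,x^a\circ\pi_{vw_a})$ for $a=1,\dots,d$.

The construction has polynomial size, and all frequencies are at most $d$. Each of the $d$ named sets is uniformly distributed, so every set has at most $dN/n$ elements.

Suppose first that a labeling $\Lambda$ satisfies a $1-\gamma$ fraction of the edges. The $n/q$ sets $(w,x)$ with $x_{\Lambda(w)}=0$ cover all but a fraction $\alpha\le d\gamma+\xi\le2\xi$ of the elements. Using these sets whenever possible, we get
$$OPT\le\ln\frac nq+\alpha\ln q-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha). \tag{2}$$

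Suppose next that no labeling satisfies more than a $\gamma$ fraction. Fix a family of $r$ sets. Let $F_w(x)$ indicate that $(w,x)$ is outside the family, and let $F_v(x)$ be the average of $F_w(x\circ\pi_{vw})$ over the neighbors $w$ of $v$. The uncovered fraction is $\mathbb E_v\,\mathbb E\prod_aF_v(x^a)$.

Call $v$ *influential* if $\mathrm{Inf}^{\le D}_c(F_v)\ge\kappa$ for some $c$, and label it with such a $c$. By convexity, at least a $\kappa/2$ fraction of its neighbors $w$ have $\mathrm{Inf}^{\le D}_{\pi_{vw}^{-1}(c)}(F_w)\ge\kappa/2$. Each $w$ has at most $2D/\kappa$ coordinates with influence this large, and we label it with a random one, if there is any. In expectation, this satisfies at least a $\kappa^2/(4D)$ fraction of the edges at each influential vertex. Hence at most a $\xi$ fraction of $V$ is influential. By Lemma 3 and Jensen's inequality, the uncovered fraction is at least
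$$\mathbb E_v(\mathbb EF_v)^d-2\xi\ \ge\ (1-r/n)^d-2\xi .$$
Thus Lemma 4 applies with $2\xi$ in place of $\xi$. As $\xi\to0$, the difference between its bound and (2) tends to $1-1/d-\ln(d/q)$, uniformly in $n$. □

### 4.1. The clock algorithm

We use variables $x_{ik}$ and $y_{uik}$, for $1\le k\le|S_i|$ and $u\in S_i$. The first says that $S_i$ has load $k$. The second says that, in addition, $u$ is assigned to $S_i$. The linear program maximizes $VAL=\sum_{i,k}x_{ik}\,k\ln k$ subject to
$$\sum_{i,k}y_{uik}=1,\qquad 0\le y_{uik}\le x_{ik},\qquad \sum_uy_{uik}=k\,x_{ik}. \tag{3}$$
Every cover gives a feasible solution, so at the optimum $\ln N-VAL/N\le OPT$.

For a feasible solution let $y_{ui}=\sum_ky_{uik}$ and $m_i=\sum_uy_{ui}$. Sums over pairs $(u,i)$ will range over those with $y_{ui}>0$. Define
$$Z_i(\tau)=\sum_ue^{-\tau/y_{ui}} .$$
The algorithm solves the program and represents each set with $m_i>0$ by a single piece. It draws independent clocks $\tau_i$, and returns the cover $f_1$ induced by the scores $q_i=e^{\tau_i}Z_i(\tau_i)$.

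**Theorem 2.** *The clock algorithm satisfies*
$$\mathbb E\,ENT(f_1)\ \le\ OPT+1-\frac1N\sum_u\frac1{d(u)}\ \le\ OPT+1-\frac1d .$$
*For every $\varepsilon>0$, a cover within $\varepsilon$ of the first bound can be found deterministically, in time polynomial in the input size and $1/\varepsilon$.*

To prove the theorem, we compare the load that the program promises to an element with the score that the element actually finds. The promise is described by the non-increasing step function $K_{ui}$ on $(0,1)$ that takes the value $k$ on an interval of length $y_{uik}/y_{ui}$. By (3),
$$VAL=\sum_{u,i}y_{ui}\int_0^1\ln K_{ui}(\theta)\,d\theta. \tag{4}$$

Let the pair $(\Theta,T)$ have density $t\theta^{-2}e^{-t/\theta}$ on $(0,1)\times(0,\infty)$. Integrating out either variable shows that $\Theta$ is uniform and that $T$ is a clock. Put
$$R_{ui}(t)=e^tZ_i(y_{ui}t),\qquad W_{ui}=\frac{K_{ui}(\Theta)}{R_{ui}(T)} .$$

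**Lemma 5.** *For every $i$, $\ \sum_uy_{ui}\,\mathbb EW_{ui}\le m_i$.*

**Proof.** Let $K_i$ be the non-increasing step function on $(0,\infty)$ that takes each value $k\ge1$ on an interval of length $x_{ik}$, and then vanishes. Its integral is $\sum_kkx_{ik}=m_i$. Since $y_{uik}\le x_{ik}$ for all $k$, we have $K_{ui}(\theta)\le K_i(y_{ui}\theta)$ almost everywhere. Substituting $\alpha=y_{ui}\theta$ and $\tau=y_{ui}t$, and enlarging the range of $\alpha$, we obtain
$$y_{ui}\,\mathbb EW_{ui}\le\int_0^\infty K_i(\alpha)\int_0^\infty\frac{\tau e^{-\tau/\alpha}}{\alpha^2}\cdot\frac{e^{-\tau/y_{ui}}}{Z_i(\tau)}\,d\tau\,d\alpha .$$
The last fraction sums to one over $u$. The remaining inner integral equals one, which leaves $\int K_i=m_i$. □

Let $\psi(x)=x-1-\ln x\ge0$, and define
$$\sigma_{ui}=\mathbb E\,\psi(W_{ui}),\qquad\sigma=\frac1N\sum_{u,i}y_{ui}\sigma_{ui}.$$
Theorem 2 needs only $\sigma\ge0$, but the size of $\sigma$ will matter in Section 4.2.

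**Lemma 6.** *When the clock rounding is applied to any feasible solution of (3),*
$$\mathbb E\,CON(f_1)\ \ge\ VAL-N+\sum_u\frac1{d(u)}+\sigma N .$$

**Proof.** We have $\mathbb Eq_i=\int_0^\infty Z_i=m_i$, and $\sum_im_i=N$. Apply Lemma 1 with $J(u)$ minimizing $\tau_i/y_{ui}$. By Lemma 2, the event $J(u)=i$ has probability $y_{ui}$. Conditioned on it, $\tau_i$ is distributed as $y_{ui}T$, and so $\ln q_i$ is distributed as $(y_{ui}-1)T+\ln R_{ui}(T)$. Thus
$$\mathbb E\,CON(f_1)\ge\sum_{u,i}y_{ui}^2-N+\sum_{u,i}y_{ui}\,\mathbb E\ln R_{ui}(T).$$
Now $\ln R_{ui}(T)=\ln K_{ui}(\Theta)+\psi(W_{ui})+1-W_{ui}$. By (4) and Lemma 5, the last sum is therefore at least $VAL+\sigma N$. Finally, $\sum_iy_{ui}^2\ge1/d(u)$ by the Cauchy–Schwarz inequality. □

**Proof of Theorem 2.** The first inequality follows from Lemma 6, and the second from the convexity of $1/x$.

For the deterministic version, note that $q_i\le N$ and that $q_i$ is a non-increasing function of $\tau_i$. Round each score up to the grid $\{(\varepsilon/n)(1+\varepsilon)^r:r=0,1,\dots\}$. This lowers the expected right side of (1) by at most $\varepsilon N+\varepsilon$. The rounded scores are independent and take polynomially many values, whose probabilities can be found by bisection.

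The expected right side of (1) can now be computed with any of the scores fixed, because the distribution function of a maximum of independent variables is the product of their distribution functions. We fix the scores one at a time without decreasing this expectation. Rescaling $\varepsilon$ completes the proof. □

### 4.2. An asymptotically optimal algorithm

The linear program cannot certify a better bound than Theorem 2. For an integer $d$, let $U$ consist of all $d$-subsets of $\{1,\dots,n\}$, and let $S_i$ consist of those containing $i$. Setting $x_{ik}=y_{uik}=1/d$ for $k=dN/n$ gives $\ln N-VAL/N=\ln(n/d)$. On the other hand, Lemma 4 applies with $\xi=d^2/n$ for large $n$, so the gap tends to $1-1/d$.

To do better we correlate the clocks. We keep the objective and the constraints (3), and add vectors $v_0$, $A_{ik}$ and $B_{uik}$ with the following requirements.

- $|v_0|=1$, $\ |A_{ik}|^2=\langle A_{ik},v_0\rangle=x_{ik}$, and $|B_{uik}|^2=\langle A_{ik},B_{uik}\rangle=y_{uik}$.
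- For $k\ne k'$, the vector $A_{ik}$ is orthogonal to $A_{ik'}$ and to every $B_{uik'}$.
- For each $u$, the vectors $B_{uik}$ are pairwise orthogonal and sum to $v_0$.
- Every inner product $\langle A_{ik},B_{ui'k'}\rangle$ is non-negative.

This is a semidefinite program of polynomial size. A cover gives a feasible solution in which every vector is $0$ or $v_0$, so again $\ln N-VAL/N\le OPT$ at the optimum. We fix an optimal solution.

Let $\delta=d^{-1/6}$ and $\eta=1-16\delta$. We aim for an error of $1-(2-150\delta)/d$. Theorem 2 already gives this when $\delta\ge1/150$, so we assume that $\delta<1/150$.

For a shift $\zeta\in[0,1)$, the *band* of a positive number $k$ is $\lfloor\zeta+(\ln k)/\delta\rfloor$. A piece $j$ now consists of a set $S_i$ and a band. Summing over the loads $k$ in this band, define
$$A_j=\sum_kA_{ik},\qquad B_{uj}=\sum_kB_{uik},\qquad a_j=\sum_kx_{ik},\qquad p_{uj}=\sum_ky_{uik}.$$
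We discard the pieces with $a_j=0$. The constraints imply
$$|A_j|^2=\langle A_j,v_0\rangle=a_j\le1,\qquad |B_{uj}|^2=\langle B_{uj},v_0\rangle=\langle A_j,B_{uj}\rangle=p_{uj}\le a_j .$$
The mean load of piece $j$ is $\ell_j=\sum_up_{uj}/a_j$. Call the piece *light* if $a_j\le\delta$, and *heavy* otherwise. For a heavy piece put $w_j=0$. For a light piece put
$$w_j=\sqrt{\frac{\eta}{a_j(1-a_j)}}\,\big(A_j-a_jv_0\big),\qquad\text{so that }|w_j|^2=\eta .$$

Let $g$ be a standard Gaussian vector, and write $M(w)=\exp(\langle w,g\rangle-|w|^2/2)$. Piece $j$ will run at speed $M(w_j)$. To restore the exponential distribution of its clock we use the functions
$$h_c(x)=-\ln\mathbb E\exp\big(-xe^{cG-c^2/2}\big),\qquad 0\le c\le1,$$
where $G$ is a standard normal variable. The algorithm has four steps.

1. Solve the semidefinite program, and obtain $f_1$ from $(x,y)$ as in Section 4.1.
2. Choose $\zeta$ uniformly and form the pieces.
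3. Draw $g$ and independent clocks $E_j$. Let $f_2$ be the cover induced by the scores
$$q_j=\ell_j\,e^{-(1/a_j-1)\tau_j},\qquad\text{where }\ \tau_j=h_{|w_j|}\big(E_j/M(w_j)\big).$$
4. Return whichever of $f_1$ and $f_2$ has the smaller entropy.

If $\sigma$ is large, then $f_1$ is good enough by Lemma 6. If $\sigma$ is small, we shall see that a typical element uses essentially one piece of each set, and that $f_2$ is then good enough. We begin with the properties of $h_c$.

**Lemma 7.** *For $0\le c\le1$ the following hold.*

(a) *$h_c$ is an increasing concave bijection of $[0,\infty)$, and $h_c(x)$ is non-increasing in $c$.*

(b) *The function $z\mapsto h_c(e^z)$ is convex.*

(c) *If $h_c(x)=z$, then $z(1-6z)_+\le xh_c'(x)\le z$.*

(d) *If $|w|=c$ and $E$ is a clock independent of $g$, then $h_c(E/M(w))$ is a clock.*

**Proof.** Write $M=e^{cG-c^2/2}$, so that $\mathbb EM=1$ and $\mathbb EM^2\le e$. The Laplace transform $\mathbb Ee^{-xM}$ is log-convex and decreases from 1 to 0. Increasing $c$ amounts to multiplying $M$ by an independent factor of mean one, which can only increase the transform, by Jensen's inequality. This proves (a).

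The function $\exp(-h_c(e^z))$ is the convolution of the log-concave function $\exp(-e^z)$ with a Gaussian distribution. It is therefore log-concave [17], which is (b).

The upper bound in (c) follows from concavity. For the lower bound we may assume $z\le1/6$. We have $h_c'(x)\ge\mathbb E[Me^{-xM}]\ge1-ex$, and hence $h_c(2z)\ge2z-2ez^2\ge z$. Thus $x\le2z$. Jensen's inequality gives $x\ge z$, so $xh_c'(x)\ge z(1-2ez)\ge z(1-6z)$.

Part (d) follows from $\Pr[E/M>x]=e^{-h_c(x)}$. □

By (d), each $\tau_j$ is a clock. Hence $\mathbb Eq_j=\ell_ja_j$ and $\mathbb E\sum_jq_j=N$, as Lemma 1 requires.

In the next three lemmas the shift $\zeta$ is fixed. Put
$$\rho_{uj}=p_{uj}\Big(\frac1{a_j}-1\Big),\qquad s_{uj}=1-\rho_{uj}.$$
We shall repeatedly use
$$p_{uj}\le a_j\le s_{uj}\le1,\qquad 1-p_{uj}/a_j\le s_{uj}. \tag{5}$$
We first bound the loss from replacing the loads in a band by their mean.

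**Lemma 8.** $\ VAL\le\sum_{u,j}p_{uj}\ln\ell_j+\delta\sum_{u,j}p_{uj}s_{uj}$.

**Proof.** Fix a piece $j$ of $S_i$, and choose $k$ in its band with probability $x_{ik}/a_j$. The random variable $r_u=y_{uik}/x_{ik}$ lies in $[0,1]$ and has mean $\bar r_u=p_{uj}/a_j$. Therefore $\mathbb E|r_u-\bar r_u|\le2\bar r_u(1-\bar r_u)$. Since $k=\sum_ur_u$, we have $\mathbb Ek=\ell_j$, and (5) gives $\mathbb E|k-\ell_j|\le2\sum_u\bar r_us_{uj}$.

Now $\mathbb E\ln(k/\ell_j)\le0$, the variable $k-\ell_j$ has mean zero, and $\ln k$ stays within $\delta/2$ of a constant. It follows that
$$\mathbb E\,k\ln\frac k{\ell_j}\ \le\ \mathbb E\,(k-\ell_j)\ln\frac k{\ell_j}\ \le\ \frac\delta2\,\mathbb E|k-\ell_j|\ \le\ \delta\sum_u\bar r_us_{uj}.$$
Multiply by $a_j$ and sum over $j$. □

We next construct the choice $J(u)$. Fix $u$, omit it from the subscripts, and consider only the pieces with $p_j>0$. The vectors $b_j=B_j/\sqrt{p_j}$ are orthonormal, so the variables $G_j=\langle b_j,g\rangle$ are independent standard normals. Let $c_j=\langle w_j,b_j\rangle$. This equals $\sqrt{\eta\rho_j}$ for a light piece and $0$ for a heavy one. Define
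$$X_j=E_j/M(c_jb_j),\qquad H_j=h_{c_j}.$$
The true clocks $\tau_j$ are correlated, but the variables $H_j(X_j)$ are *independent* clocks. Let $(J,T)$ be the outcome of their race with weights $p_j$, as in Lemma 2. In particular, $\Pr[J=j]$ is exactly $p_j$.

Call $j$ *good* for $u$ if $s_j\le\delta$. Good pieces are light, by (5). Put
$$Q=Q_u=\sum_{j\text{ good}}p_j^{3/2},$$
and note that $Q\le\sqrt\delta$. The following estimate for the true clock of the winner is the main step. Its last term is the gain from the correlations.

**Lemma 9.** *For every light piece $j$ and every $t>0$,*
$$\mathbb E[\tau_j\mid J=j,\,T=t]\ \le\ p_jt\,e^{s_j(\eta+3\delta t)}-\eta(1-\delta)\,p_j^{3/2}Q\,t^2(1-13\delta t)_+ .$$

**Proof.** For each piece $l$ define $x_l$ by $H_l(x_l)=p_lt$, and let $\omega_l=x_lH_l'(x_l)$. If $l$ is light, Lemma 7(c) gives
$$p_lt(1-6\delta t)_+\le\omega_l\le p_lt. \tag{6}$$
The conditioning says that $X_j=x_j$ and that $X_l>x_l$ for all $l\ne j$.

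Let $w'=w_j-c_jb_j$. This vector is orthogonal to $b_j$, so $|w'|^2=\eta s_j$ and $M(w_j)=M(c_jb_j)M(w')$. Since $c_j\le|w_j|$, Lemma 7(a) gives $\tau_j\le H_j(X_j/M(w'))$. By concavity,
$$\mathbb E[\tau_j\mid J=j,T=t]\le H_j(\lambda x_j),\qquad\text{where }\ \lambda=\mathbb E\big[1/M(w')\mid J=j,T=t\big]. \tag{7}$$

We compute $\lambda$. For $l\ne j$ let $\beta_l=\langle w',b_l\rangle=\langle w_j,b_l\rangle$. Then $\langle w',g\rangle$ is the sum of $\sum_{l\ne j}\beta_lG_l$ and a centered normal variable of variance $|w'|^2-\sum_{l\neq j}\beta_l^2$, which is independent of all the pairs $(G_l,E_l)$. The variables $G_l$ remain independent under the conditioning, and $\Pr[X_l>x_l\mid G_l]=\exp(-x_le^{c_lG_l-c_l^2/2})$. The Gaussian shift formula $\mathbb E[e^{-\beta G}F(G)]=e^{\beta^2/2}\,\mathbb EF(G-\beta)$ yields
$$\mathbb E\big[e^{-\beta_lG_l}\mid X_l>x_l\big]=\exp\Big(\frac{\beta_l^2}2+H_l(x_l)-H_l\big(x_le^{-c_l\beta_l}\big)\Big)\le\exp\Big(\frac{\beta_l^2}2+c_l\beta_l\omega_l\Big),$$
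where the inequality is Lemma 7(b). Multiplying these bounds, we get
$$\ln\lambda\le\eta s_j+\sum_{l\ne j}c_l\beta_l\omega_l. \tag{8}$$

Heavy pieces contribute nothing to this sum. For a light piece $l\neq j$,
$$c_l\beta_l\omega_l=\frac{\eta\sqrt{\rho_l}\,\omega_l\,\langle A_j,B_l\rangle}{\sqrt{a_j(1-a_j)p_l}}\ -\ \eta\sqrt{\frac{a_j}{1-a_j}}\,\sqrt{\rho_lp_l}\;\omega_l. \tag{9}$$
The numbers $\langle A_j,B_l\rangle$ are non-negative, and their sum over all $l\ne j$ is $a_j-p_j\le a_js_j$. By (6), the first terms of (9) therefore add up to at most
$$t\sqrt\delta\,\frac{a_js_j}{\sqrt{a_j(1-a_j)}}\le2\delta ts_j .$$
For $l=j$, the subtracted term in (9) would equal $\eta p_j\omega_j\le p_j^2t\le\delta ts_j$. We may thus include it at a cost of $\delta ts_j$. Among the subtracted terms we then keep only those with $l$ good. Using (6), $\sqrt{\rho_l}\ge1-\delta$ and $a_j/(1-a_j)\ge p_j$, we turn (8) into
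$$\lambda\le Ce^{-\Delta},\qquad C=e^{s_j(\eta+3\delta t)},\qquad\Delta=\eta(1-\delta)\sqrt{p_j}\,Q\,t\,(1-6\delta t)_+ .$$

The function $H_j$ is increasing and concave with $H_j(0)=0$, and $C\ge1$. Hence
$$H_j(\lambda x_j)\le C\,H_j(e^{-\Delta}x_j)\le C\big(p_jt-(1-e^{-\Delta})\omega_j\big)\le Cp_jt-(1-e^{-\Delta})\omega_j .$$
Since $0\le\Delta\le\delta t$, we have $1-e^{-\Delta}\ge\Delta(1-\delta t)_+$. The lemma now follows from (6), (7) and the inequality $(1-6\delta t)_+^2(1-\delta t)_+\ge(1-13\delta t)_+$. □

**Lemma 10.** *For every element $u$,*
$$\mathbb E\ln q_{J(u)}\ \ge\ \sum_jp_{uj}\ln\ell_j-1+2\delta\sum_jp_{uj}s_{uj}+2(1-57\delta)\,Q_u^2 .$$

**Proof.** By Lemma 2 and the definition of the scores, $\mathbb E\ln q_J=\sum_jp_j\ln\ell_j-\sum_jI_j$, where
$$I_j=\rho_j\int_0^\infty e^{-t}\,\mathbb E[\tau_j\mid J=j,T=t]\,dt .$$
For a heavy piece $\tau_j=H_j(X_j)$, and so $I_j=p_j\rho_j\le p_j(1-2\delta s_j)$.

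For a light piece we integrate Lemma 9. Since $\rho_j\le e^{-s_j}$, its first term contributes
$$\frac{p_j\rho_je^{\eta s_j}}{(1-3\delta s_j)^2}\le p_je^{(-1+\eta+12\delta)s_j}=p_je^{-4\delta s_j}\le p_j(1-2\delta s_j).$$
We drop the second term unless $j$ is good. In that case $\rho_j\ge1-\delta$, and $\int_0^\infty t^2(1-13\delta t)e^{-t}dt=2(1-39\delta)$. The second term then lowers the bound on $I_j$ by at least
$$2\eta(1-\delta)^2(1-39\delta)\,p_j^{3/2}Q\ \ge\ 2(1-57\delta)\,p_j^{3/2}Q .$$
Summing over $j$ proves the lemma. □

If $u$ spreads its weight over at most $d$ good pieces, then $Q_u^2\ge1/d$, and Lemma 10 gives the gain that we want. However, $u$ might use many pieces of one set. We show that this is rare when $\sigma$ is small.

**Lemma 11.** *For each shift $\zeta$ there is a collection $\Pi$ of at most $dN$ pairs $(u,j)$ such that $\nu=\frac1N\sum_{(u,j)\notin\Pi}p_{uj}$ satisfies*
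$$\mathbb E_\zeta\,\nu\le\delta+5\sqrt\sigma/\delta^2 .$$

**Proof.** Fix a pair $(u,i)$. The density of $(\Theta,T)$ from Section 4.1 is at least $\delta e^{-2}$ on $[\delta,1)\times[\delta,2\delta]$. By averaging, there is a $t\in[\delta,2\delta]$ for which the number $R^*=R_{ui}(t)$ satisfies
$$\int_\delta^1\psi\big(K_{ui}(\theta)/R^*\big)\,d\theta\le e^2\sigma_{ui}/\delta^2 .$$
This number does not depend on $\zeta$. Put $(u,j)$ in $\Pi$ if $j$ is the piece of $S_i$ whose band is that of $R^*$. Doing so for all $(u,i)$ gives $|\Pi|\le\sum_ud(u)\le dN$.

Two numbers with ratio $e^z$ fall in different bands with probability $\min\{1,|z|/\delta\}$. As $\psi(e^z)=e^z-1-z\ge\min\{1,|z|\}^2/3$, this probability is at most $\sqrt{3\psi(e^z)}/\delta$. The fraction of $y_{ui}$ lying outside $\Pi$ is the measure of those $\theta$ for which $K_{ui}(\theta)$ and $R^*$ are in different bands. By the Cauchy–Schwarz inequality, its expectation is at most
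$$\delta+\frac1\delta\int_\delta^1\sqrt{3\psi\big(K_{ui}(\theta)/R^*\big)}\,d\theta\ \le\ \delta+\frac{5\sqrt{\sigma_{ui}}}{\delta^2}.$$
Average with the weights $y_{ui}/N$, and use the concavity of the square root. □

Combining the lemmas gives the upper bound that matches Theorem 1.

**Theorem 3.** *There is a randomized polynomial-time algorithm for MIN-ENT($d$) whose output $f$ satisfies*
$$\mathbb E\,ENT(f)\ \le\ OPT+1-\frac2d+\frac{150}{d^{7/6}} .$$

**Proof.** As noted above, we may assume $\delta<1/150$. If $\sigma\ge1/d$, then $f_1$ has error at most $1-2/d$ by Lemma 6. We therefore assume that $\sigma<1/d=\delta^6$. Lemma 11 then gives $\mathbb E\nu\le6\delta$.

Fix $\zeta$. By Lemmas 1, 8 and 10,
$$\mathbb E[CON(f_2)\mid\zeta]\ \ge\ VAL-N+\delta\sum_{u,j}p_{uj}s_{uj}+2(1-57\delta)\sum_uQ_u^2. \tag{10}$$
Let $\chi N$ be the total weight $p_{uj}$ of the pairs in which $j$ is not good for $u$. Then $\sum_{u,j}p_{uj}s_{uj}\ge\delta\chi N$.

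There are at most $dN$ good pairs in $\Pi$, and their total weight is at least $(1-\nu-\chi)_+N$. Hölder's inequality gives $\sum_uQ_u\ge N(1-\nu-\chi)_+^{3/2}/\sqrt d$, and hence
$$\sum_uQ_u^2\ \ge\ \frac Nd\,(1-\nu-\chi)_+^3 .$$
After division by $N$, the last two terms of (10) add up to at least
$$\delta^2\chi+\frac2d\,(1-57\delta-3\nu-3\chi)\ \ge\ \frac{2-114\delta-6\nu}d,$$
because $\delta^2\ge6\delta^6=6/d$. Averaging over $\zeta$, we conclude that
$$\mathbb E\,CON(f_2)\ge VAL-N+\frac{2-150\delta}d\,N .$$
The theorem follows from $\ln N-VAL/N\le OPT$. □

## 5. Applications

We close with two problems in which the frequencies are naturally small.

### 5.1. Haplotypes with few missing positions

In the haplotype resolution problem of [9], the elements are $N$ strings over $\{0,1,*\}$ of a common length. Each $*$ must be replaced by a bit, so that the empirical distribution of the completed strings has minimum entropy. A string $u$ with $r(u)$ missing positions has frequency $2^{r(u)}$.

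If every $r(u)$ is $O(\log N)$, the set system can be listed in polynomial time, whatever the length of the strings. Theorem 2 then gives an error of
$$\Big(1-\frac1N\sum_u2^{-r(u)}\Big)\log_2e\quad\text{bits}.$$
With two missing positions per string this is below 1.083 bits, whereas the bounds of [2,4] give 1.443 bits.

### 5.2. The minimum entropy orientation problem

Here the edges of a graph must be oriented so as to minimize the entropy of the in-degree distribution. This is the case in which every frequency equals two. It is NP-hard, and the best previous error was 1 bit [5].

Theorem 2 gives a deterministic polynomial-time algorithm with error $\frac12\log_2e+\varepsilon$ bits, which is below 0.722 for small $\varepsilon$. By the example in Section 4.2, complete graphs show that $\frac12\log_2e$ bits is exactly the integrality gap of (3) for this problem.
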